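# On exact rates in the shape–from–moments problem for planar convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a value of the support function of a planar convex set from moments observed with independent Gaussian errors of size $\sigma$. In the direction of interest, caps of depth $s\le\Delta$ are assumed to have area at least $Ls^\alpha$. For geometric moments, $1<\alpha\le2$ and sufficiently small fixed $\Delta$, the minimax mean squared error has the exact order $[\ln(1/\sigma)]^{-2\max\{2,\,1/(\alpha-1)\}}$. For $\alpha=1$ it is at most a positive power of $\sigma$. One estimator, which does not depend on $\alpha$, $L$ or $\Delta$, attains these bounds. For Legendre moments in the given direction the exact order is $\sigma^{4/(2\alpha-1)}$, $1\le\alpha\le2$, where the lower bound needs a size restriction on $L$ and $\Delta$. These results improve both upper bounds of Goldenshluger and Spokoiny (2004) for the support value and correct their lower bound.

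*Mathematics Subject Classification:* 62C20, 62G20, 44A60

*Key words or phrases:* Minimax estimation – Adaptation – Moments – Support function – Entire functions – Tomography

## 1. Introduction

The shape–from–moments problem asks for a planar region to be recovered from integrals of polynomials over it. This paper determines how accurately a support line of a convex region can be located when these integrals are noisy.

Let $D$ be the unit disc and fix $h\in(0,1)$. Call a compact convex set $G$ *admissible* if the origin is an interior point of $G$ and $G$ lies in the open disc of radius $1-h$ about the origin. For an angle $\theta$ put
$$u=x\cos\theta+y\sin\theta,\qquad w=-x\sin\theta+y\cos\theta .$$
The target is the support value $\tau=\max_G u$. We call $s=\tau-u$ the *depth* of a point, and write $A(s)$ for the area of the cap $G\cap\{u\ge\tau-s\}$. For $\alpha\in[1,2]$ and $L,\Delta>0$, let $\mathcal G_\theta(\alpha,L,\Delta)$ consist of the admissible sets with
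$$A(s)\ge Ls^\alpha,\qquad 0<s\le\Delta. \tag{1}$$

These classes are due to Goldenshluger and Spokoiny (2004). Their notation omits $\Delta$, but it has to be kept fixed. Otherwise, for $\alpha>1$, the class contains arbitrarily thin rectangles and uniform consistency is impossible. For geometric and Legendre moments respectively, they bounded the mean squared error by multiples of
$$\Big[\frac{\ln\ln(1/\sigma)}{\ln(1/\sigma)}\Big]^{1/\alpha}\qquad\text{and}\qquad\big[\sigma^2\ln(1/\sigma)\big]^{1/\alpha}. \tag{2}$$
They argued informally that the first rate is close to optimal, and stated a lower bound of order $\sigma^{2/\alpha}$ for the second model.

Pham Ngoc (2008) studied logarithmic rates for Sobolev functions of one variable, and noted that no lower bound had been proved for shapes observed through geometric moments. Kousholt and Schulte (2021) showed that planar convex bodies with $\varepsilon$–close geometric moments have a symmetric difference of area $O(1/\ln(1/\varepsilon))$. The sharpest results we know for support values concern exact moments up to degree $N$. There the method of Lasserre (2011) has error $O(N^{-2}\ln^2N)$ on convex bodies, and $O(N^{-2})$ on special ones such as cubes and balls; see de Klerk and Laurent (2020) and Slot and Laurent (2022). Putinar (2020) proved Hölder stability at sets defined by one polynomial inequality.

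Our main result concerns geometric moments. For $1<\alpha\le2$ and small fixed $\Delta$, the minimax mean squared error is of order
$$[\ln(1/\sigma)]^{-2\beta},\qquad \beta=\max\Big\{2,\frac1{\alpha-1}\Big\}. \tag{3}$$
The exponent $1/\alpha\le1$ in (2) is thus replaced by $4$ when $\alpha\ge3/2$, and by an exponent that tends to infinity as $\alpha\downarrow1$. At $\alpha=1$ the risk is polynomially small. Since noisy moments are informative up to a degree $N\asymp\ln(1/\sigma)$, the error for $\alpha<3/2$ is of smaller order than the level $N^{-2}$ above. No smoothness or algebraic structure of the boundary is assumed.

For Legendre moments we give an estimator without tuning parameters, together with a risk bound for each individual set. It yields the rate $\sigma^{4/(2\alpha-1)}$ on the classes (1). This exponent is familiar from the location of cusps and edges in other models; see Raimondo (1998) and Goldenshluger and Zeevi (2006). Here convexity allows it to be attained adaptively, with no logarithmic loss.

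Sections 2 and 3 treat geometric and Legendre moments, and Section 4 interprets the latter results in tomography. All proofs are collected in Section 5.

## 2. Reconstruction from geometric moments

Write $\mu_{k,l}(f)=\iint_Dx^ky^lf\,dx\,dy$. The data are
$$y_{k,l}=\mu_{k,l}(\mathbf 1_G)+\sigma\varepsilon_{k,l},\qquad k,l=0,1,\dots, \tag{4}$$
with independent standard Gaussian $\varepsilon_{k,l}$ and $0<\sigma<1$. Let $n_\sigma=\lceil\log_2(1/\sigma)\rceil$, and let $\mathcal F$ be the set of measurable $f:D\to[0,1]$ such that
$$|\mu_{k,l}(f)-y_{k,l}|\le2^{k+l}\sqrt\sigma,\qquad k+l\le n_\sigma .$$
Define
$$\hat\tau=\inf\{t\in[0,1]:\ \text{some } f\in\mathcal F\text{ vanishes on }\{u>t\}\}, \tag{5}$$
with $\hat\tau=1$ if $\mathcal F$ is empty. For each $t$ the condition in (5) is a linear feasibility problem. By weak$^*$ compactness the data for which it is feasible form a closed set, so $\hat\tau$ is measurable.

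The constraint $0\le f\le1$ is that of the Markov–Krein moment problem; see Putinar (2020). Minimizing a functional over a confidence set follows Donoho (1988).

**Theorem 1.** *Let $\alpha\in[1,2]$ and $L,\Delta>0$. There are positive $C,\gamma,\sigma_0$, depending only on $\alpha,L,\Delta$, such that in model (4), for all $\theta$ and $\sigma\le\sigma_0$,*
$$\sup_{G\in\mathcal G_\theta(\alpha,L,\Delta)}\mathbb E|\hat\tau-\tau|^2\le
\begin{cases}C[\ln(1/\sigma)]^{-4},&3/2\le\alpha\le2,\\[2pt]
C[\ln(1/\sigma)]^{-2/(\alpha-1)},&1<\alpha<3/2,\\[2pt]
C\sigma^\gamma,&\alpha=1.\end{cases}$$

Both logarithmic rates are exact.

**Theorem 2.** *Let $\alpha\in(1,2]$, $L>0$, and let $\beta$ be as in (3). There are positive $\Delta_0,c,\sigma_0$, depending only on $\alpha,L,h$, such that for all $\theta$, $\Delta\le\Delta_0$, $\sigma\le\sigma_0$ and every estimator $\bar\tau$ based on (4),*
$$\sup_{G\in\mathcal G_\theta(\alpha,L,\Delta)}\mathbb E|\bar\tau-\tau|^2\ge c\,[\ln(1/\sigma)]^{-2\beta}.$$

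We do not determine the best exponent $\gamma$ for $\alpha=1$.

*Examples.*

1. At a vertex ($\alpha=2$) and at a point of positive curvature ($\alpha=3/2$), the risk is $O([\ln(1/\sigma)]^{-4})$.
2. Suppose that the boundary is $u=\tau-|w|^r$, $r>2$, on at least one side of the support point. Then $\alpha=1+1/r$ and the risk is $O([\ln(1/\sigma)]^{-2r})$. The exponent in (2) is $r/(r+1)$.
3. If the support line contains a segment of the boundary, then $\alpha=1$. The risk is polynomially small, whatever the rest of the boundary looks like.

The change at $\alpha=3/2$ has a heuristic explanation. Polynomials of degree $N$ resolve a length $1/N$ along the support line, and by (1) a cap of this width has depth $O(N^{-1/(\alpha-1)})$. The difficulty is that (1) makes the boundary flat on one side only. On the other side it may recede so fast that the tails of an ordinary kernel outweigh the cap. Lemma 2 below constructs a kernel adapted to the boundary which avoids this loss.

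## 3. Reconstruction from Legendre moments

Let $p_n$ be the orthonormal Legendre polynomials on $[-1,1]$. For the given $\theta$ we now observe
$$y_n=\iint_Gp_n(u)\,dx\,dy+\sigma\varepsilon_n,\qquad n=0,1,\dots, \tag{6}$$
again with independent standard Gaussian errors. Put $\hat g(t)=\sum_ny_n\int_t^1p_n$. By Parseval's identity,
$$\hat g(t)=A(\tau-t)+\sigma W(1-t),\qquad -1\le t\le1, \tag{7}$$
where $W$ is a standard Brownian motion and $A=0$ on $(-\infty,0]$.

We construct nested intervals, starting from $I_0=[0,1]$. Given $I_j=[a,a+3\ell]$, compute
$$T=\big[\hat g(a+\ell)-\hat g(a+3\ell)\big]-\tfrac1{10}\big[\hat g(a-\ell)-\hat g(a+3\ell)\big].$$
Set $I_{j+1}=[a+\ell,a+3\ell]$ if $T>0$, and $I_{j+1}=[a,a+2\ell]$ otherwise. Let $\tilde\tau$ be the common point of these intervals. It does not require knowledge of $\sigma$.

Iterative localization under a convexity constraint was used by Cai, Chen and Zhu (2024) to estimate the minimizer of a convex function. Like them, we follow Cai and Low (2015) in comparing the risk at each set with a two–point benchmark. Write $|G|$ for the area of $G$, and let
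$$\delta_G=\min\{s>0:\ A(s)\ge\sigma\sqrt s\}.$$

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. If $\sigma\le1/16$ and $G$ is admissible with $|G|\ge\sqrt\sigma$, then*
$$\mathbb E|\tilde\tau-\tau|^2\le C\delta_G^2 .$$
*If also $\delta_G<\tau$, then every estimator based on (6) has mean squared error at least $c\delta_G^2$ at $G$ or at $G'=G\cap\{u\le\tau-\delta_G\}$.*

**Theorem 4.** *Let $\alpha\in[1,2]$ and $L,\Delta>0$. For all sufficiently small $\sigma$,*
$$\sup_{G\in\mathcal G_\theta(\alpha,L,\Delta)}\mathbb E|\tilde\tau-\tau|^2\le C(\sigma/L)^{4/(2\alpha-1)} .$$
*If in addition $\Delta+\frac12\alpha L(2\Delta)^{\alpha-1}<1-h$, then every estimator based on (6) has maximal risk at least $c(\sigma/L)^{4/(2\alpha-1)}$ over this class. The constants $C,c>0$ are absolute.*

Since $4/(2\alpha-1)>2/\alpha$, the lower bound in Theorem 5 of Goldenshluger and Spokoiny (2004) does not hold for fixed $\Delta$. The last step of its proof takes a certain quantity to be the largest Kullback–Leibler divergence compatible with their linear constraint (35). By the Cauchy–Schwarz inequality, that quantity is the smallest.

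## 4. Application to tomography

Let $(R\mathbf 1_G)(t,\theta)$ be the length of the chord $G\cap\{u=t\}$, that is, the Radon transform of $\mathbf 1_G$. Suppose that the projection at angle $\theta$ is recorded in white noise:
$$Y(dt)=(R\mathbf 1_G)(t,\theta)\,dt+\sigma W(dt),\qquad -1\le t\le1 .$$
As Goldenshluger and Spokoiny (2004) observed, integration against the $p_n$ makes this model equivalent to (6). Theorems 3 and 4 therefore apply to it.

*Remarks.*

1. Here $\hat g(t)=Y([t,1])$, so $\tilde\tau$ can be computed without forming any moments.
2. Its mean squared error is $O(\sigma^4)$ at a straight side, $O(\sigma^2)$ at a point of positive curvature and $O(\sigma^{4/3})$ at a vertex. Up to logarithms, (2) gives $\sigma^2$, $\sigma^{4/3}$ and $\sigma$.
3. White noise on the whole $(t,\theta)$ domain is a different model, about which we make no claim. For further work on convex edges in tomography see Goldenshluger and Spokoiny (2006).

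## 5. Proofs

Let $H\le2$ be the width of $G$ in the direction $\theta$, and let $\psi(s)$ be the length of the chord at depth $s$. Then $A(s)=\int_0^s\psi$, and $\psi$ is concave on $[0,H]$ and zero beyond $H$. Consequently
$$\psi(s)/s\ \text{ is nonincreasing},\qquad A(\lambda s)\le\lambda^2A(s)\quad(\lambda\ge1), \tag{8}$$
$$\max_{[0,s]}\psi\le2\psi(s),\qquad \max_{[0,s]}\psi\le 2A(s)/s\qquad(0<s\le H/2). \tag{9}$$

We also use the two–point bound (Tsybakov 2009, Theorem 2.2). If the laws of the data under two sets with support values $\tau_0,\tau_1$ have Kullback–Leibler divergence at most $1$, then every estimator has risk at least $c|\tau_0-\tau_1|^2$ at one of them, with $c>0$ absolute. In (4) and (6) this divergence is the squared distance between the moment sequences divided by $2\sigma^2$.

### 5.1. Proof of Theorem 1

Two lemmas are needed. For an entire function $F$ on $\mathbb C^2$, let $\|F\|$ be the maximum of $|F|$ on the polydisc $|x|,|y|\le4$.

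**Lemma 1.** *Let $\epsilon>0$, and let $F$ be entire and real on $\mathbb R^2$. Suppose that $\iint_DF(\mathbf 1_G-f)>8\sqrt\sigma\,\|F\|$ for every measurable $f:D\to[0,1]$ vanishing on $\{s<\epsilon\}$. Then $\mathbb E|\hat\tau-\tau|^2\le\epsilon^2+\sigma^2$, provided $\sigma$ is below an absolute constant.*

*Proof.* The event $\mathbf 1_G\notin\mathcal F$ has probability at most $2(n_\sigma+1)^2e^{-1/(2\sigma)}\le\sigma^2$, and always $|\hat\tau-\tau|\le1$. Suppose $\mathbf 1_G\in\mathcal F$. Then $\hat\tau\le\tau$, and each $f\in\mathcal F$ satisfies
$$|\mu_{k,l}(\mathbf 1_G-f)|\le2^{k+l+1}\sqrt\sigma\qquad\text{for all }k,l,$$
because the right side exceeds $\pi$ when $k+l>n_\sigma$. The Taylor coefficients of $F$ are bounded by $4^{-k-l}\|F\|$. Hence $|\iint_DF(\mathbf 1_G-f)|\le8\sqrt\sigma\|F\|$. So no $f\in\mathcal F$ vanishes on $\{s<\epsilon\}$, and $\hat\tau\ge\tau-\epsilon$. $\square$

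The second lemma is the main step. It is proved in Section 5.2.

**Lemma 2.** *Let $\beta\ge2$, $X\ge2$, and let $d:[-X,X]\to[-2,X^\beta]$ be a convex function with*
$$d\le-1\ \text{ on }[-1,1],\qquad \min\{d(r),d(-r)\}\le r^\beta\quad(1\le r\le X). \tag{10}$$
*Put $V=\{(\xi,\zeta):|\xi|\le X,\ 0\le\zeta\le d(\xi)\}$ and $V_0=[-1,1]\times[-1,0]$. There is an entire function $P(\xi,\zeta)$, real on $\mathbb R^2$, such that:*

*(a) $P(\xi,\zeta)\ge0$ if $-X\le\xi\le X$ and $\zeta\ge d(\xi)$;*

*(b) $\iint_{V_0}P=1$ and $\iint_V\max(P,0)\le1/4$;*

*(c) for each $K\ge1$ we have $|P|\le e^{CX}$ for complex $|\xi|\le KX$, $|\zeta|\le KX^\beta$, with $C$ depending only on $K$ and $\beta$.*

*Proof of Theorem 1.* Constants depend only on $\alpha,L,\Delta$. For every large real $N$ we find an entire $F$, real on $\mathbb R^2$, with
$$\|F\|\le e^{C_0N},\qquad\iint_DF(\mathbf 1_G-f)\ge e^{-N} \tag{11}$$
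for all $f:D\to[0,1]$ vanishing on $\{s<\epsilon\}$. Here $\epsilon=CN^{-\beta}$ if $\alpha>1$, and $\epsilon=e^{-N/2}$ if $\alpha=1$. The theorem then follows from Lemma 1 with $N=\ln(1/\sigma)/(4C_0+4)$.

*Case $\alpha\ge3/2$.* Let $s_0=N^{-2}$, $\epsilon=5s_0$ and
$$F=(5s_0-s)\Big(\frac{\sin\sqrt{s/s_0}}{\sqrt{s/s_0}}\Big)^8 .$$
This is a linear function times a square, as in Lasserre's method. It is entire, $\|F\|\le e^{C_0N}$, and $Ff\le0$. By (8), $\psi(s)\le2sA(s_0)/s_0^2$ for $s\ge s_0$. Since $\sin^81>1/4$,
$$\iint_DF(\mathbf 1_G-f)\ge s_0A(s_0)-\int_{5s_0}^\infty s\Big(\frac{s_0}s\Big)^4\frac{2sA(s_0)}{s_0^2}\,ds=\frac35s_0A(s_0).$$
By (8) again, $A(s_0)\ge s_0^2|G|/4\ge s_0^2L\Delta^\alpha/4$. This gives (11).

*Coordinates for the other cases.* Let $s_1=\min\{\Delta,L\Delta^\alpha/4\}$. Since $|G|\le2H$, we have $s_1\le H/2$. By (1) and (9),
$$\psi(s)\ge\frac{A(s)}{2s}\ge\frac L2s^{\alpha-1},\qquad0<s\le s_1. \tag{12}$$
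Given $s_0\in[0,s_1/2]$, let $v$ be $w$ minus an affine function of $s$, chosen so that the chords at depths $s_0$ and $s_1$ have their midpoints on $\{v=0\}$. The map $(x,y)\mapsto(v,s)$ is affine and preserves area, and $|v|+|s|\le C$ on the polydisc.

*Case $\alpha=1$.* Take $s_0=0$. By (12) and compactness, $\psi(0)\ge L/2$. So $G$ contains the box $\{|v|\le L/4,\ 0\le s\le s_1\}$. Let
$$F=\exp\{-N(16v^2/L^2+s/s_1)\}.$$
The function $F(\mathbf 1_G-f)$ is nonnegative on the box, and its modulus is at most $e^{-N}$ elsewhere. The region $|v|\le L/(4\sqrt N)$, $0\le s<\epsilon$ contributes at least $cN^{-1/2}e^{-N/2}$ to its integral. This gives (11).

*Case $1<\alpha<3/2$.* Now $\alpha-1=1/\beta$. Take
$$s_0=\Big(\frac4{LN}\Big)^\beta,\quad\epsilon=2s_0,\quad\xi=Nv,\quad\zeta=\frac s{s_0}-2,\quad X=\Big(\frac{s_1}{s_0}\Big)^{1/\beta}\asymp N .$$
For $1\le r\le X$, the chord of $G$ at level $\zeta=r^\beta-2$ meets $\{\xi=0\}$, and by (12) its $\xi$–length is at least $2r$. For $r=1$ and $r=X$ it is centered at $\xi=0$. Hence $d(\xi)=\min\{\zeta:(\xi,\zeta)\in G\}$ is defined on $[-X,X]$ and satisfies the assumptions of Lemma 2. Within the box $\{|\xi|\le X,\ 0\le s\le s_1\}$, the set $G$ coincides with $\{\zeta\ge d(\xi)\}$.

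Let $P$ be given by Lemma 2. By (c) there is $C_1>1$ with $|P|\le e^{(C_1-1)N}$ on the polydisc. Put
$$F=P(\xi,\zeta)\exp\{-C_1N(\xi^2/X^2+s/s_1)\},$$
so that $\|F\|\le e^{C_0N}$. The exponential factor is at most $1$ on the box, and for large $N$ it is at least $1/2$ on $V_0$. Outside the box, $|F(\mathbf 1_G-f)|\le e^{-N}$. Finally, $f=0$ where $\zeta<0$. Thus (a) and (b) yield
$$\iint_DF(\mathbf 1_G-f)\,dx\,dy\ge\frac{s_0}N\Big(\frac12-\frac14\Big)-\pi e^{-N}\ge e^{-N}$$
for large $N$. $\square$

### 5.2. Proof of Lemma 2

If $d$ is very large on one side, there are many scales at which one side is steep and the other is flat. At each such scale we let a function of $\xi$ become large on an interval on the steep side. In return, its zeros near the origin become denser by a fixed factor. The large values are then cancelled near the graph of $d$, by making the zeros on the flat side depend on $\zeta$.

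Prescribing the size of an entire function through the density of its zeros is a classical device from the theory of multipliers; see Beurling and Malliavin (1962) and Mashreghi, Nazarov and Havin (2006). We prove the estimates that we need.

**Step 0: constants.** For $\varphi\in C_c^\infty(\mathbb R)$ put
$$\kappa(t)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int\frac{\varphi(z)-\varphi(t)}{(z-t)^2}\,dz .$$
Then $\kappa$ is continuous, $\kappa(t)=O(t^{-2})$, $\int\kappa=0$, and
$$\int\ln|\xi-t|\,\kappa(t)\,dt=\varphi(\xi),\qquad\xi\in\mathbb R. \tag{13}$$
Indeed, the Poisson extension of $\varphi$ to both half–planes and the logarithmic potential of $\kappa$ have the same distributional Laplacian, and both vanish at infinity.

Take smooth $\varphi_1,\varphi_2\ge0$, with $\varphi_1\not\equiv0$ supported in $[-3,-2]$, and with $\varphi_2$ supported in $[1/4,5]$ and equal to $1$ on $[1/2,4]$. For $|t|\le1/8$ and for $|t|\ge8$, the transforms of both functions are positive and comparable to $(1+t^2)^{-1}$. Let $\varphi$ be a large multiple of $\varphi_1$, minus $\varphi_2$. Then for some absolute $B\ge1$,
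$$\kappa\ge1\ \ (|t|\le\tfrac18),\qquad\kappa\ge0\ \ (|t|\ge8),\qquad|\kappa(t)|\le\frac B{1+t^2},\qquad|\varphi|\le B. \tag{14}$$
Set
$$q=\lceil2\beta\rceil,\quad p=2q,\quad c_0=256^{-p},\quad\eta=\frac{c_04^{-p}}{8pB},\quad b=\frac\eta{96B},\quad R_0=4b^{-p}.$$
An integer $m\ge2$ and a number $\omega\ge2m$ will be fixed in Step 5. Until then, $C$ depends only on $\beta$, and $C_m$ only on $\beta$ and $m$.

**Step 1: selection of scales.** Let $M(r)$ be the larger of $1$ and $\max\{d(\xi):|\xi|\le\min(r,X)\}$. Let
$$\Lambda=\max_{i\ge0}64^{-qi}M(64^i)\in[1,X^\beta],$$
the maximum over integers being attained at $i_*$. Then
$$d(\xi)\le64^q\Lambda|\xi|^q,\qquad1\le|\xi|\le X. \tag{15}$$

We use a discrete form of F. Riesz's rising sun argument. Put $z_i=\log_{64}M(64^i)-pi$ and $\bar z_i=\max_{k\ge i}z_k$. Call $i$ *regular* if $z_i=\bar z_i$. The difference $\bar z_i-\bar z_{i+1}$ is zero unless $i$ is regular, and then it is at most $z_i-z_{i+1}\le p$. The choice of $i_*$ gives $\bar z_{i_*+n}\le\bar z_{i_*}-qn$ for all $n\ge0$. So at least $n/2$ of the indices $i_*\le i<i_*+n$ are regular.

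Take $n=\lfloor q^{-1}\log_{64}\Lambda\rfloor$. List the numbers $64^i\ge R_0$ that come from these regular indices as $r_1>\dots>r_J$, where $J=0$ is allowed. Put $M_j=M(r_j)$. Since $r_j^q\le64^{qi_*}\Lambda=M(64^{i_*})\le M_j\le X^\beta$,
$$\Lambda\le C^{J+1},\qquad J\le\ln X,\qquad r_j^{2\beta}\le M_j,\qquad r_j\le\sqrt X. \tag{16}$$

In particular $4r_j\le X$. By (10) we can choose $a_j=\pm r_j$ with $d(4a_j)\le(4r_j)^\beta\le4M_j/R_0$. For $|\xi|\le X$ we then have
$$d(\xi)\le4M_j/R_0\qquad\text{if }0\le\xi/a_j\le4, \tag{17}$$
$$d(\xi)\ge M_j\qquad\text{if }\xi/a_j\le-1, \tag{18}$$
$$d(\xi)\le64^pM_j\max(1,|\xi/a_j|)^p. \tag{19}$$
Convexity gives (17). This forces $d(-a_j)=M_j$, and convexity then gives (18). Regularity gives (19).

**Step 2: a density of zeros.** Put $\omega_j=\omega(1+\eta)^{j-1}$, $\Omega=\omega_{J+1}$ and
$$\rho(t)=\omega+\eta\sum_{j=1}^J\omega_j\kappa(t/a_j).$$
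The sets $T_j=\{r_j/8<|t|<8r_j\}$ are disjoint. On $T_j$, (14) gives $\kappa(t/a_i)\ge1$ for $i<j$, and $0\le\kappa(t/a_i)\le B\,64^{1-2(i-j)}$ for $i>j$. Outside all the $T_j$, every term is nonnegative. Using $\omega+\eta\sum_{i<j}\omega_i=\omega_j$ and $\eta B\le1/2$, we get
$$\frac{\omega_j}2\le\rho\le3B\omega_j\ \text{ on }T_j,\qquad\frac\omega2\le\rho\le B\Omega\ \text{ on }\mathbb R,\qquad\rho\ge\Omega\ \text{ on }[-1,1]. \tag{20}$$
For real $\xi$ we have $\int_0^\infty\ln|1-\xi^2/t^2|\,dt=0$. So (13) and $\varphi(0)=0$ give
$$U(\xi):=\lim_{T\to\infty}\int_{-T}^T\ln\Big|1-\frac\xi t\Big|\rho(t)\,dt=\eta\sum_j\omega_jr_j\,\varphi(\xi/a_j). \tag{21}$$
The terms of the last sum have disjoint supports.

Define $t_k$, $k\in\mathbb Z$, by $\int_0^{t_k}\rho=k$. We have $\int|\rho-\omega|\le\pi\eta B\sum_j\omega_jr_j\le2\omega\sqrt X$. Together with (20), this gives
$$|t_k-k/\omega|\le2\sqrt X,\qquad|t_k|\ge\frac{|k|}{B\Omega},\qquad|t_{\pm m}|\le\frac m\Omega\le\frac12. \tag{22}$$
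Infinite products and sums over $k$ are limits over $|k|\le n$. Those below converge by (22); see Step 6.

**Step 3: a product in one variable.** For $\nu\in\{0,b\}$ let
$$\Pi_\nu(\xi)=\prod_{|k|>m}\max\{|1-\xi/t_k|,\nu\}.$$
We claim that for real $|\xi|\ge1$,
$$\Pi_\nu(\xi)\le C_m(\Omega|\xi|)^{1-m}\exp\Big\{U(\xi)+8\nu|\xi|\max_{2/3\le t/\xi\le2}\rho(t)\Big\}. \tag{23}$$

By reflection we may take $\xi\ge1$. The function $\phi(t)=\ln\max\{|1-\xi/t|,\nu\}$ is nondecreasing on $(-\infty,0)$ and on $[\xi,\infty)$, and nonincreasing on $(0,\xi]$. Let $\xi\in I=[t_l,t_{l+1})$. For $1\le k\le l$, bound $\phi(t_k)$ by the integral of $\phi\rho$ over $[t_{k-1},t_k]$. For the other $k\ne0$, use $[t_k,t_{k+1}]$. This gives
$$\sum_{k\ne0}\phi(t_k)\le\lim_{T\to\infty}\int_{-T}^T\phi\rho-\int_I\phi\rho .$$
The symmetric limit is legitimate because $t_{n+1}+t_{-n}$ is bounded and $\phi$ vanishes at infinity.

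On $I$ we have $0<t\le2\xi$, and $\rho$ is a probability density bounded by $B\Omega$. Hence
$$-\int_I\phi\rho\le\int_I\ln\frac t{|t-\xi|}\,\rho(t)\,dt\le\ln(2\xi)+\ln(2eB\Omega).$$
Next, $\phi(t)$ differs from $\ln|1-\xi/t|$ only where $z=1-\xi/t$ satisfies $|z|<\nu$. There $2/3\le t/\xi\le2$ and $dt\le4\xi\,dz$, while $\int_{-\nu}^\nu\ln(\nu/|z|)\,dz=2\nu$. So the limit above is at most the exponent in (23).

It remains to remove the factors with $1\le|k|\le m$. By (22), those with $k>0$ are at least $1$, and those with $k<0$ are at least $\Omega\xi/m$. This proves (23).

**Step 4: dependence on $\zeta$.** Let $\mathcal K_j=\{k:1\le t_k/a_j\le2\}$. By (20) and (22), this set has at least $\omega_jr_j/4$ elements, all with $|k|>m$. Put $\lambda_k=c_0/M_j$ for $k\in\mathcal K_j$, and $\lambda_k=0$ if $k$ lies in no $\mathcal K_j$. Define
$$Q(\xi,\zeta)=\prod_{|k|>m}\big[(1-\xi/t_k)^p-\lambda_k\zeta\big],$$
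$$V_j=\{-3\le\xi/a_j\le-2,\ \ 0\le\zeta\le M_j/2\},\qquad1\le j\le J.$$
We claim that
$$|Q(\xi,\zeta)|\le C_m(\Omega|\xi|)^{p(1-m)}\qquad\text{on }V\setminus(V_1\cup\dots\cup V_J). \tag{24}$$

Let $(\xi,\zeta)\in V$, so that $|\xi|\ge1$. If $k\in\mathcal K_j$ and $\xi/a_j\notin[1/2,4]$, then $|1-\xi/t_k|\ge\frac14\max(1,|\xi/a_j|)$. Since $p$ is even, (19) gives
$$0\le\lambda_k\zeta\le(1-\xi/t_k)^p .$$
So the term $\lambda_k\zeta$ does not increase the modulus of this factor. There are three cases.

(i) Suppose $\xi/a_j\in[1/2,4]$ for some $j$. By (17), $0\le\lambda_k\zeta\le b^p$ for $k\in\mathcal K_j$. Hence $|Q|\le\Pi_b^p$. By (20) and (21), the exponent in (23) is at most $-\eta\omega_jr_j+96bB\omega_jr_j=0$.

(ii) Suppose $\xi/a_j\in[-3,-2]$ for some $j$, and $\zeta>M_j/2$. For $k\in\mathcal K_j$ we have $(1-\xi/t_k)^p\le4^p$ and $\lambda_k\zeta\ge c_0/2$. Therefore
$$|Q|\le\Pi_0^p\,\big(1-\tfrac12c_04^{-p}\big)^{\omega_jr_j/4}\le\Pi_0^p\,e^{-p\eta B\omega_jr_j}\le\Pi_0^p\,e^{-pU(\xi)} .$$

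(iii) For all other $\xi$ we have $|Q|\le\Pi_0^p$ and $U(\xi)\le0$.

In each case (24) follows from (23).

**Step 5: the sign on the rectangles $V_j$.** Let
$$\chi(t)=\Big(\frac{10}9\,\frac{\sin(t+5/2)}{t+5/2}\Big)^{2p},\qquad S_j=1+\chi(\xi/a_j)\Big(\frac\zeta{M_j}-1\Big),\qquad S=\prod_{j=1}^JS_j .$$
Since $2p\ge16$, we have $\chi\ge2$ on $[-3,-2]$ and $0\le\chi\le1/6$ outside $[-4,-1]$. Hence for $\zeta\ge-2$ we have $S_j\ge1/2$, unless $\xi/a_j\in[-4,-1]$ and $\zeta<M_j$. This leads to three facts.

- By (18), $S\ge2^{-J}$ wherever $\zeta\ge d(\xi)$, and in particular on $V_0$.
- On $V_j$, $j\ge1$, we have $S_j\le0$ and the other factors are positive. So $S\le0$ there.
- By (19) and the decay of $\chi$, $|S|\le C^J$ on $V$.

Combining the last two facts with (24), (15) and (16), we obtain
$$Z_1:=\iint_V\max(SQ^2,0)\le C_mC^J\Lambda\,\Omega^{2p(1-m)}\int_1^\infty\xi^{q+2p(1-m)}d\xi\le C_mC^J\Omega^{-m}.$$

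On $V_0$ we have $Q\ge\Pi_0^p$, because $\zeta\le0$. For $|\xi|\le1/(2B\Omega)$, (22) gives
$$\Pi_0(\xi)\Pi_0(-\xi)=\prod_{|k|>m}(1-\xi^2/t_k^2)\ge1-\frac12\sum_{k\ge3}k^{-2}\ge\frac12 .$$
Thus $\Pi_0(\xi)^{2p}+\Pi_0(-\xi)^{2p}\ge2^{1-p}$ for these $\xi$, and
$$Z_0:=\iint_{V_0}SQ^2\ge\frac{2^{-J-p}}{B\Omega}.$$
It follows that
$$Z_1/Z_0\le C_mC_*^J\,\Omega^{1-m}=C_m\,\omega^{1-m}\big[C_*(1+\eta)^{1-m}\big]^J,$$
where $C_*$ depends only on $\beta$. First choose $m\ge2$ with $(1+\eta)^{m-1}\ge C_*$. Then choose $\omega\ge2m$ with $C_m\omega^{1-m}\le1/4$. Both depend only on $\beta$. The function $P=SQ^2/Z_0$ satisfies (a) and (b).

**Step 6: growth.** Let $\xi,\zeta$ be complex, with $|\xi|\le KX$ and $|\zeta|\le KX^\beta$. Constants may now depend on $K$. By (16), $\Omega$ and $1/Z_0$ are at most $X^C$. Also $|S_j|\le X^Ce^{2p|\xi|/r_j}$. Since $J\le\ln X$ and $\sum_j1/r_j\le1$, we get $|S|\le e^{CX}$.

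By (22), each factor of $Q$ with $|k|\le4\omega\sqrt X$ has modulus at most $X^C$. Their product is at most $e^{C\sqrt X\ln X}$. For $k>4\omega\sqrt X$, (16) and (22) give $\lambda_{\pm k}=0$, $|t_{\pm k}|\ge k/(2\omega)$ and $|t_k+t_{-k}|\le4\sqrt X$. Therefore
$$\big|(1-\xi/t_k)(1-\xi/t_{-k})-1\big|\le CX^2/k^2 .$$
As $K$ is arbitrary, the product converges locally uniformly and $Q$ is entire. Finally, $\prod_{k\ge1}(1+CX^2/k^2)\le e^{\pi\sqrt C X}$, which gives (c). $\square$

### 5.3. Proof of Theorem 2

It is well known that rotating a regular polygon does not change its moments of low order. We adapt this observation to polygons inscribed in a flattened curve.

Let $q\ge\beta$ be the smallest odd integer with this property. Let $R=(1-h)/2$, $0<\lambda\le R/2$, and let $n\ge4$ be even. Consider the curve $\Gamma(t)$ with coordinates
$$w(t)=R\sin t,\qquad u(t)=\lambda\int_t^{\pi/2}\big(n^{2-\beta}\sin z+\sin^qz\big)\,dz .$$
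These are trigonometric polynomials of degree at most $q$. The curve is symmetric in both axes, and $du/dw$ decreases strictly for $-\pi/2<t<\pi/2$. So $\Gamma$ is a closed, strictly convex curve. It lies in the disc of radius $\sqrt2R$.

Let $G_\phi$ be the polygon with vertices
$$\Gamma\big(\phi+(2\pi j\pm1)/n\big),\qquad j=0,\dots,n-1 .$$
We compare $G_0$ and $G_{\pi/n}$. Both are admissible and symmetric in both axes. Their support values are $u(1/n)$ and $u((\pi-1)/n)$, which differ by at least $c\lambda n^{-\beta}$.

*Both polygons lie in the class.* Put $\Delta_0=\lambda\int_1^{\pi/2}\sin^qz\,dz$, which is at most either support value. For $1/n\le t\le\pi$,
$$u(0)-u(t)\le\lambda(n^{2-\beta}t^2+t^{q+1})\le C\lambda t^\beta,$$
where $C$ depends only on $\beta$.

Fix one of the polygons and $0<s\le\Delta_0$. Let $t$ be the largest parameter in $[1/n,\pi/2]$ of a vertex of depth at most $s$. The next vertex has depth greater than $s$, and its parameter is at most $t+5/n\le\min(6t,\pi)$. Hence $s\le C\lambda(6t)^\beta$.

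The polygon contains the rectangle $\{|u|\le u(t),\ |w|\le w(t)\}$, and this rectangle meets the level of depth $s$. So
$$\psi(s)\ge2R\sin t\ge Rt\ge\frac R6\Big(\frac s{C\lambda}\Big)^{1/\beta}.$$
Fix $\lambda$ so small that the right side is at least $2Ls^{1/\beta}$. Since $s\le1$ and $1/\beta\le\alpha-1$, we get $\psi(s)\ge\alpha Ls^{\alpha-1}$. Thus (1) holds whenever $\Delta\le\Delta_0$.

*Their low moments agree.* Split $G_\phi$ into triangles formed by the origin and two consecutive vertices $\mathbf a,\mathbf b$. The integral of a polynomial $F$ over such a triangle equals
$$|\det(\mathbf a,\mathbf b)|\iint_{z_1,z_2\ge0,\ z_1+z_2\le1}F(z_1\mathbf a+z_2\mathbf b)\,dz_1\,dz_2 ,$$
and the determinant has constant sign. So $\iint_{G_\phi}F$ is a trigonometric polynomial in $\phi$ of degree at most $q(\deg F+2)$. It also has period $2\pi/n$. It is therefore constant when $\deg F<n/q-2$.

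The remaining moments of $G_0$ and $G_{\pi/n}$ differ by at most $\pi2^{-(k+l)/2}$. The Kullback–Leibler divergence is thus at most $C\sigma^{-2}e^{-cn}$. This is at most $1$ for an even $n$ of order $\ln(1/\sigma)$, and the two–point bound gives the theorem. $\square$

### 5.4. Proof of Theorem 3

Write $\delta=\delta_G$. We have $A(s)\le2s$, and (8) gives $A(H/2)\ge|G|/4\ge\sqrt\sigma/4\ge\sigma$. Hence
$$\sigma^2/4\le\delta\le H/2,\qquad A(\delta)=\sigma\sqrt\delta .$$

The interval $I_j=[a,a+3\ell]$ has $\ell=\ell_j=\frac13(\frac23)^j$. Let $\mathcal E_j$ be the event $\tau\in I_j\setminus I_{j+1}$. On $\mathcal E_j$ we have $|\tilde\tau-\tau|\le3\ell_j$, and if no $\mathcal E_j$ occurs then $\tilde\tau=\tau$.

On $\mathcal E_j$, (7) shows that $T$ equals
$$A(\tau-a-\ell)-\tfrac1{10}A(\tau-a+\ell) \tag{25}$$
plus a noise term. There are two possibilities. Either $\tau<a+\ell$ and $T>0$, and then (25) is at most $-A(\ell)/10$. Or $\tau>a+2\ell$ and $T\le0$. In the latter case $s=\tau-a-\ell$ exceeds $\ell$, and $A(s+2\ell)\le9A(s)$ by (8), so (25) is at least $A(\ell)/10$.

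In both cases the noise term has modulus at least $A(\ell)/10$. Although $a$ is random, the noise term is bounded by the oscillation of $\sigma W(1-t)$ over the fixed interval $[\tau-4\ell,\tau+3\ell]\cap[-1,1]$. By the reflection principle,
$$\mathbb P(\mathcal E_j)\le2\exp\{-cA(\ell_j)^2/(\sigma^2\ell_j)\}.$$

For $\delta\le\ell\le H/2$, (9) gives $A(\ell)\ge\ell A(\delta)/(2\delta)$, so $A(\ell)^2/(\sigma^2\ell)\ge\ell/(4\delta)$. For $H/2<\ell\le1$ the same ratio is at least $1/(16\sigma)$. Therefore
$$\mathbb E|\tilde\tau-\tau|^2\le\sum_{\ell_j\le\delta}9\ell_j^2+\sum_{\ell_j>\delta}18\ell_j^2e^{-c\ell_j/\delta}+Ce^{-c/\sigma}\le C\delta^2 ,$$
where the last step uses $\delta\ge\sigma^2/4$.

For the lower bound, note that $G'$ is admissible and has support value $\tau-\delta$. By Parseval's identity and (9), the divergence between the laws under $G$ and $G'$ is
$$\frac1{2\sigma^2}\int_0^\delta\psi^2\le\frac{A(\delta)^2}{\sigma^2\delta}=1 .$$
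The two–point bound applies. $\square$

### 5.5. Proof of Theorem 4

Let $\delta_*=(\sigma/L)^{2/(2\alpha-1)}$. Take $\sigma\le1/16$ so small that $\delta_*<\Delta$ and $\sqrt\sigma\le L\Delta^\alpha$. Every $G$ in the class then has $|G|\ge\sqrt\sigma$ and $A(\delta_*)\ge L\delta_*^\alpha=\sigma\sqrt{\delta_*}$. So $\delta_G\le\delta_*$, and Theorem 3 gives the upper bound.

Under the additional condition, the set
$$G=\{|u|\le\Delta,\ \ |w|\le\tfrac12\alpha L(\Delta-u)^{\alpha-1}\}$$
is admissible. It has $\tau=\Delta$ and $A(s)=Ls^\alpha$ for $s\le2\Delta$, so $\delta_G=\delta_*$. For $s\le\Delta$, the cap of $G'$ of depth $s$ has area $L[(s+\delta_*)^\alpha-\delta_*^\alpha]\ge Ls^\alpha$. Both $G$ and $G'$ thus belong to the class, and Theorem 3 gives the lower bound. $\square$
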